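# Root-n inference for copulas and margins under long-range dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multivariate time series that are unknown functions of long-memory Gaussian processes. Their empirical copula and empirical margins typically have errors of order $n^{d-1/2}$, where $d$ is the memory parameter. We show that a model for the copula can remove this loss of rate entirely. Reweighting blocks of observations by a rank-based criterion gives estimators of the copula, its parameters and the unknown margins that converge at rate $\sqrt n$ to Gaussian limits. The procedure uses neither the memory parameters nor the Hermite ranks, and it comes with a consistent bootstrap and a goodness-of-fit test. It requires a transversality condition, which we show to be generic. In Beran's triangular model we verify this condition, for all memory parameters, for the Clayton, Frank and Gumbel families in every dimension, and for the nonparametric class of bivariate extreme-value copulas at each smooth member other than independence. In that model the gain is impossible without a restriction on the copula, and impossible for the margins under a Gaussian copula.

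## 1 Introduction

Copulas allow the cross-sectional dependence of a multivariate time series to be modelled separately from its margins. If $\mathbf X_t\in\mathbb R^p$ is stationary with continuous margins, its distribution function is
$$F(\mathbf x)=C(F_1(x_1),\dots,F_p(x_p))$$
for a unique copula $C$. One usually leaves the $F_j$ unspecified, assumes that $C$ belongs to a model $\mathcal M$, and fits $\mathcal M$ to the empirical copula $C_n$. For independent or weakly dependent data this gives root-$n$ inference; see Tsukahara (2005), Genest and Segers (2009), Segers (2012) and Bücher and Volgushev (2013).

Under long-range dependence the empirical process is dominated by the leading terms of its Hermite expansion (Dehling and Taqqu, 1989; Arcones, 1994; Marinucci, 2005; Buchsteiner, 2018). Bücher and Volgushev (2013, Remark 2.6) observed that such limit theorems transfer to $C_n$. Beran (2016) constructed long-memory series with any prescribed copula, and studied an estimator of the Pickands function with known margins. Simayi (2018) considered the sequential empirical copula process in Beran's model. He left open the semiparametric estimation of copula parameters and the construction of goodness-of-fit tests. The long-memory rates in these works are slower than $\sqrt n$, depend on unknown memory parameters, and become arbitrarily slow as $d\uparrow1/2$.

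We solve both problems for Gaussian subordinated series, at the rate $\sqrt n$. Divide the sample into, say, $n^{1/3}$ blocks, give block $b$ a weight $w_b$, and let $C^w$ be the weighted empirical copula. Choose the weights to minimize
$$n\operatorname{dist}(C^w,\mathcal M)^2+\sum_b(w_b-1)^2. \tag{1.1}$$
Long memory displaces the empirical distribution function in finitely many unknown directions. If none of them is tangent to the model, then (1.1) finds and cancels all of them. Theorem 4.2 shows that the reweighted empirical distribution function is then root-$n$ consistent and, for regular models, asymptotically Gaussian. This includes the margins, about which $\mathcal M$ says nothing. For example, in Beran's model with a Clayton copula, $F_1$ cannot be estimated from the first series with an error of smaller order than $n^{d-1/2}$. From two series, with the Clayton parameter unknown, our estimator has error $O_P(n^{-1/2})$.

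The ingredients have precedents. Criterion (1.1) is related to Euclidean and blockwise empirical likelihood (Owen, 1991; Kitamura, 1997) and to regularized moment estimation (Carrasco and Florens, 2000). It acts like a regression on control variates (Lavenberg and Welch, 1981), and a dominant low-frequency regressor is familiar from fractional cointegration (Robinson, 1994). For independent data, a copula model can reduce the asymptotic variance of marginal estimators (Chen, Fan and Tsyrennikov, 2006). Under long memory, root-$n$ rates are known for spectral parameters (Fox and Taqqu, 1986) and regression slopes (Robinson and Hidalgo, 1997), and higher-order expansions of the empirical process go back to Ho and Hsing (1996). To our knowledge, it has not been shown before that a restriction on the stationary distribution restores the root-$n$ rate for that distribution.

Section 2 gives the model and the estimator. Section 3 studies the block empirical processes and constructs weights that cancel the long memory. Section 4 contains the main theorem and its applications. Section 5 verifies transversality and proves lower bounds, and Section 6 concludes.

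## 2 Reweighted empirical copulas under long-range dependence

For functions on $[0,1]^p$, we write $\|\cdot\|_\infty$ for the supremum norm and $\operatorname{osc}_\delta$ for the modulus of continuity. The symbols $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\operatorname{dist}$ refer to $L^2=L^2([0,1]^p)$. The norm of $L^m(P)$ is $\|\cdot\|_m$, and $\lesssim$ is an inequality up to a constant.

### 2.1 Copula-based long-range dependent sequences

**Condition 2.1.** The coordinates of $\eta_t\in\mathbb R^q$ are independent stationary Gaussian sequences with mean zero and variance one. Each autocovariance function satisfies either
$$\gamma_j(k)\sim c_jk^{-\kappa_j},\qquad c_j>0,\quad \kappa_j=1-2d_j\in(0,1),$$
or $\gamma_j(k)=O(k^{-\kappa_j})$ with $\kappa_j>1$. The observations are $\mathbf X_t=G(\eta_t)$, where $G:\mathbb R^q\to\mathbb R^p$ is measurable and the margins $F_j$ are continuous.

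This condition is assumed throughout. None of $q$, $G$ and $\gamma_j$ is known. Put $U_{t,j}=F_j(X_{t,j})$, so that $\mathbf U_t=\mathbf U(\eta_t)$ has distribution function $C$.

The *triangular model* of Beran (2016) and Simayi (2018) is the following special case. Let $K_j(u_1,\dots,u_j)$ be the conditional distribution function, under $C$, of the $j$th coordinate given the preceding ones. Take $q=p$ and define $\mathbf U_t$ recursively by
$$K_j(U_{t,1},\dots,U_{t,j})=\Phi(\eta_{t,j}),\qquad j=1,\dots,p. \tag{2.1}$$
Here $\Phi$ is the standard normal distribution function, with density $\phi$.

### 2.2 Hermite expansion and transversality

Let $H_\alpha$, $\alpha\in\mathbb N_0^q$, be the orthonormal product Hermite polynomials. Then
$$\mathbf E H_\alpha(\eta_0)H_\beta(\eta_k)=\delta_{\alpha\beta}\gamma^\alpha(k),\qquad \gamma^\alpha=\prod_j\gamma_j^{\alpha_j}.$$
Set $\rho(\alpha)=\sum_j\alpha_j\kappa_j$. The indices with long memory form the finite set $\mathcal A=\{\alpha\ne0:\rho(\alpha)\le1\}$. With $J_\alpha(\mathbf u)=\mathbf E[\mathbb I\{\mathbf U_0\le\mathbf u\}H_\alpha(\eta_0)]$, define the remainder $r_{\mathbf u}$ by
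$$\mathbb I\{\mathbf U_t\le\mathbf u\}=C(\mathbf u)+\sum_{\alpha\in\mathcal A}J_\alpha(\mathbf u)H_\alpha(\eta_t)+r_{\mathbf u}(\eta_t). \tag{2.2}$$
The Cauchy–Schwarz inequality gives $\operatorname{osc}_\delta J_\alpha\lesssim\delta^{1/2}$. Let
$$V=\operatorname{span}\{J_\alpha:\alpha\in\mathcal A\}.$$

Every copula is Lipschitz, so it is differentiable almost everywhere, with partial derivatives $0\le\dot C_j\le1$. For bounded measurable $g$, write $g_j(x)=g(1,\dots,x,\dots,1)$ and
$$\Lambda g(\mathbf u)=g(\mathbf u)-\sum_{j=1}^p\dot C_j(\mathbf u)g_j(u_j).$$
A *model* $\mathcal M$ is a nonempty closed set of copulas. Its tangent cone $\mathcal T$ at $C$ consists of all $L^2$ limits of $(C^{(k)}-C)/t_k$ with $C^{(k)}\in\mathcal M$ and $t_k\downarrow0$.

**Condition 2.2** (transversality). $C\in\mathcal M$, and the only $v\in V$ with $\Lambda v\in\mathcal T$ is $v=0$.

**Condition 2.3** (regularity). $\mathcal T$ is a linear space, and $t^{-1}\operatorname{dist}(C+tg,\mathcal M)\to\operatorname{dist}(g,\mathcal T)$ as $t\downarrow0$ for every $g\in L^2$.

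We call $\{C_\theta:\theta\in\Theta\}$ a *regular parametric model* if $\Theta$ is a compact subset of a Euclidean space, and $\theta\mapsto C_\theta\in L^2$ is continuous, injective, and differentiable with injective derivative at the true value $\theta_0\in\operatorname{int}\Theta$. Such a model satisfies Condition 2.3, and $\mathcal T$ is the range of the derivative.

### 2.3 The estimator

Fix $\nu\in(0,1/2)$ and let $B=\lfloor n^\nu\rfloor$. After discarding fewer than $B$ observations, we may assume $n=B\ell$. Let $I_1,\dots,I_B$ be the consecutive blocks of length $\ell$. For $w\in\mathbb R^B$ with $\sum_bw_b=B$, put
$$F^w(\mathbf x)=\frac1n\sum_{b=1}^Bw_b\sum_{t\in I_b}\mathbb I\{\mathbf X_t\le\mathbf x\},\qquad C^w(\mathbf u)=F^w\big((F^w_1)^-(u_1),\dots,(F^w_p)^-(u_p)\big),$$
where $(F_j^w)^-(u)=\inf\{x:F_j^w(x)\ge u\}$. Negative weights are allowed. Equal weights $w=\mathbf 1$ give the empirical distribution function $F_n$ and the empirical copula $C_n$.

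Let $\widehat w$ minimize (1.1) subject to $\|F^w-F_n\|_\infty\le1/\log n$. Our estimators are $\widehat F=F^{\widehat w}$ and $\widehat C=C^{\widehat w}$. The criterion is continuous and coercive and depends only on the ranks, so $\widehat w$ can be chosen as a function of the ranks.

For the bootstrap, let $\xi_1,\dots,\xi_B$ be independent standard normal variables, independent of $\eta$. Replace the penalty in (1.1) by $\sum_b(w_b-1-\xi_b+\bar\xi)^2$, and mark the resulting estimators with a prime.

Let $D^w$ be defined as $F^w$, with $\mathbf U_t$ in place of $\mathbf X_t$, and let $\widehat D=D^{\widehat w}$. Almost surely $F^w=D^w(F_1,\dots,F_p)$, and both functions give the same $C^w$.

## 3 Weak convergence of the block empirical processes

The first lemma extends the moment method of Csörgő and Mielniczuk (1996) to weighted sums.

**Lemma 3.1.** *Let $L$ be an integer with $L\min_j\kappa_j>2$. Let $g_{\mathbf u}$ be the function $\mathbb I\{\mathbf U(\cdot)\le\mathbf u\}$ minus its Hermite terms of degree at most $L$. For random weights $\zeta_t=\zeta_{t,n}$, put $\mathbb W_n(\mathbf u)=n^{-1/2}\sum_{t\le n}\zeta_tg_{\mathbf u}(\eta_t)$.*

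*(a) If the weights are independent of $\eta$ and bounded in every $L^m$, then $\|\operatorname{osc}_\delta\mathbb W_n\|_m\lesssim\delta^{1/8}+n^{-1/4}$ for every $m$.*

*(b) If the weights are polynomials in $\eta$ of degree at most $K\ge1$, bounded in $L^2(P)$, then $\|\mathbb W_n\|_\infty=O_P(n^{2K/L})$.*

*Proof.* We use Lemma 1 of Bardet and Surgailis (2013). It concerns jointly Gaussian standard vectors $\eta_1,\dots,\eta_n\in\mathbb R^q$ whose covariances at distinct times are at most $\varepsilon<1/(qk-1)$ in modulus. If $a$ of the functions $f_1,\dots,f_k$, $k\ge2$, have Hermite rank at least $r$, then
$$\sum_{t_1,\dots,t_k\text{ distinct}}\Big|\mathbf E\prod_if_i(\eta_{t_i})\Big|\lesssim n^{k-a/2}\Big(\max_t\sum_{s\ne t}\max_{i,j}|\mathbf E\eta_{s,i}\eta_{t,j}|^r\Big)^{a/2}\prod_i\|f_i\|_2, \tag{3.1}$$
with a constant depending only on $\varepsilon,k,r,q$. The case $k=1$, $a=0$ is trivial. We take $r=\lceil L/2\rceil$, so that the bracket is bounded. To bound a moment of order $2m$, we split the sum into finitely many residue classes. We may then assume $\varepsilon\le1/(4mq)$.

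Let $|f|\le1$ and let $g$ be the part of $f$ of degree greater than $L$. For each $i\ge1$ we have $\|g^i\|_2\lesssim\|f\|_{2i}^i+\|f\|_2^i\le2\|f\|_2$. In case (a), expand the $2m$th power of $\sum_t\zeta_tg(\eta_t)$ and group equal times. If there are $k$ distinct times, $a$ of which occur once, then $k-a/2\le m$. Hence (3.1) gives
$$\Big\|\sum_{t\le n}\zeta_tg(\eta_t)\Big\|_{2m}\lesssim(1+n\|f\|_2)^{1/2}. \tag{3.2}$$

In case (b), condition the product of the $2m$ weights on the vectors $\eta_{t_i}$ at the $k$ distinct times. The result is a polynomial of degree at most $2mK$. It is bounded in $L^2(P)$ by hypercontractivity. The covariance matrix of its arguments has spectrum in $[1/2,3/2]$, so its coefficients are bounded. In each monomial, at most $4mK/L$ of the times carry a degree greater than $L/2$. At any other time that occurs once, the factor formed with $g_{\mathbf u}$ still has rank at least $r$. So (3.1) gives
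$$\sup_{\mathbf u}\|\mathbb W_n(\mathbf u)\|_{2m}\lesssim n^{K/L}. \tag{3.3}$$

Now take the dyadic grid with mesh $2^{-k_n}\asymp n^{-2}$. If $f$ is the indicator that $U_j$ lies in a given grid interval, then $\|f\|_2\lesssim1/n$. By (3.2), $\sum_tf(\eta_t)$ is bounded in every $L^m$. The maximum $N_n$ of these counts is therefore $O(n^\epsilon)$ in every $L^m$, for every $\epsilon>0$, and so is $\max_t|\zeta_t|$. Rounding $\mathbf u$ down to the grid changes $\mathbb W_n(\mathbf u)$ by at most a constant times
$$n^{-1/2}\max_t|\zeta_t|\Big(N_n+n^{-1}\sum_{t\le n}\sum_{|\alpha|\le L}|H_\alpha(\eta_t)|\Big),$$
which is $O(n^{-1/4})$ in every $L^m$.

Part (b) follows from (3.3) and a union bound over the grid, with $m$ large. For (a), (3.2) bounds the increment between neighbouring dyadic points of level $k\le k_n$ by $O(2^{-k/4})$ in $L^{2m}$. There are $O(2^{kp})$ such pairs, so for $m\ge4p$ their maximum is $O(2^{-k/8})$. Summing over the levels proves (a). ∎

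For $a\in\mathbb R^B$, define
$$R_b(\mathbf u)=\ell^{-1/2}\sum_{t\in I_b}r_{\mathbf u}(\eta_t),\qquad \mathcal Ra=B^{-1/2}\sum_ba_bR_b,$$
and put $\mathbb G_n=\mathcal R\mathbf 1$ and $\mathbb G_n'=\mathcal R(\xi-\bar\xi\mathbf 1)$. Let $\mathbb G$ be a centered Gaussian field with covariance
$$\Gamma(\mathbf u,\mathbf u')=\sum_{\rho(\alpha)>1}\sigma_\alpha^2J_\alpha(\mathbf u)J_\alpha(\mathbf u'),\qquad\sigma_\alpha^2=\sum_{k\in\mathbb Z}\gamma^\alpha(k).$$

**Lemma 3.2.** *The field $\mathbb G$ has continuous paths and $\mathbb G_n\rightsquigarrow\mathbb G$ in the supremum norm. Conditionally on $\eta$, $\mathbb G'_n\rightsquigarrow\mathbb G$ in probability. The kernel $\Gamma_n=B^{-1}\sum_bR_b\otimes R_b$ converges to $\Gamma$ uniformly in probability. Finally, uniformly in $a$,*
$$\|\mathcal Ra\|_\infty\le|a|\,O_P(1),\qquad\operatorname{osc}_\delta(\mathcal Ra)\le|a|\,O_P(\delta^{1/8}+\ell^{-1/4}). \tag{3.4}$$

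*Proof.* We have
$$r_{\mathbf u}=g_{\mathbf u}+\sum_{|\alpha|\le L,\ \rho(\alpha)>1}J_\alpha(\mathbf u)H_\alpha. \tag{3.5}$$
The normalized sums of these finitely many $H_\alpha$, with or without the multipliers $\xi_b$, have bounded variance. By hypercontractivity they have bounded moments of all orders. Lemma 3.1(a) thus gives $\|\operatorname{osc}_\delta R_b\|_m\lesssim\delta^{1/8}+\ell^{-1/4}$, as well as the asymptotic equicontinuity of $\mathbb G_n$ and $\mathbb G_n'$. Since $R_b(\mathbf 0)=0$, the Cauchy–Schwarz inequality gives (3.4).

The finite-dimensional limits follow by a standard variant of the theorem of Breuer and Major (1983). A vector of multiple Wiener integrals of fixed orders is asymptotically normal if its covariances converge and all nontrivial contractions of each kernel tend to zero (Nourdin and Peccati, 2012, Theorems 5.2.7 and 6.2.3). Consider $\ell^{-1/2}\sum_{t\in I_b}H_\alpha(\eta_t)$ with $\rho(\alpha)>1$. Its squared contraction norms are bounded by finitely many terms of the form
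$$\ell^{-1}\sum_{|k|<\ell}\big(|\gamma^{\alpha'}|*|\gamma^{\alpha''}|\big)(k)^2,\qquad\alpha'+\alpha''=\alpha,\quad\alpha',\alpha''\ne0.$$
The two sequences are summable to the conjugate powers $\rho(\alpha)/\rho(\alpha')$ and $\rho(\alpha)/\rho(\alpha'')$. Their convolution therefore vanishes at infinity, and the display tends to zero. Covariances between different blocks tend to zero by summability.

Moreover $\sup_{\rho(\alpha)>1}\sum_k|\gamma^\alpha(k)|<\infty$, so the Hermite series can be truncated uniformly in $\ell$. Hence $(R_1,\dots,R_k)$ converges to $k$ independent copies of $\mathbb G$, for each fixed $k$. The same argument with $n$ in place of $\ell$ gives $\mathbb G_n\rightsquigarrow\mathbb G$.

Group the blocks into runs of length $k$. Stationarity and uniform integrability give
$$\limsup_n\|\Gamma_n(\mathbf u,\mathbf u')-\Gamma(\mathbf u,\mathbf u')\|_1\lesssim k^{-1/2}.$$
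So $\Gamma_n\to\Gamma$ pointwise in probability, and uniformly by the modulus bound. Given $\eta$, the field $\mathbb G'_n$ is Gaussian with covariance $\Gamma_n-B^{-1}\mathbb G_n\otimes\mathbb G_n$. This proves the conditional statement. ∎

We turn to the long-memory terms. Put
$$S_m(x)=\sum_{k=1}^mk^{-x},\qquad Z_{b,\alpha}=\big(\ell S_\ell(\rho(\alpha))\big)^{-1/2}\sum_{t\in I_b}H_\alpha(\eta_t),\qquad M_{\alpha\beta}=\frac1B\sum_bZ_{b,\alpha}Z_{b,\beta}.$$

**Lemma 3.3.** *Let $\alpha,\beta\in\mathcal A$. Then*

*(a) $B^{-1}\sum_bZ_{b,\alpha}=O_P(B^{-\rho(\alpha)/2})$;*

*(b) $M_{\alpha\beta}=O_P(B^{-|\rho(\alpha)-\rho(\beta)|/2})$, and $M_{\alpha\beta}\to m_\alpha\delta_{\alpha\beta}$ in probability, with $m_\alpha>0$;*

*(c) $\|B^{-1}\sum_bZ_{b,\beta}R_b\|_\infty=o_P(B^{-(1-\rho(\beta))/2})$.*

*Proof.* The variance in (a) is at most a constant times $S_n(\rho(\alpha))/(BS_\ell(\rho(\alpha)))\lesssim B^{-\rho(\alpha)}$.

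For (b) and (c), allow any $\alpha$ with $\rho':=\rho(\alpha)\ge\rho:=\rho(\beta)$. The mean of $M_{\alpha\beta}$ is zero if $\alpha\ne\beta$. If $\alpha=\beta$, it has a positive limit by Condition 2.1.

By the diagram formula, the variance is a finite sum over diagrams on four times $s,t,s',t'$. Here $s,s'$ carry $H_\beta$ and $t,t'$ carry $H_\alpha$. The pairs $\{s,t\}$ and $\{s',t'\}$ each lie in one block, and some edge joins the two pairs. Give an edge belonging to coordinate $j$ the weight $\kappa_j$. Edges of total weight $x$ between times at distance $k$ contribute $O((1+k)^{-x})$.

If the weight between $s$ and $s'$ is $e\in[0,\rho]$, then the weight between $t$ and $t'$ is $x=\rho'-\rho+e$. Sum first over $s$ and then over $s'$, using Hölder's inequality, and finally over $t,t'$. The three sums give factors $S_\ell(\rho)$, $S_\ell(\rho-e)$ and $nS_n(x)$. The diagram thus contributes at most a constant times
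$$\frac{S_\ell(\rho-e)\,S_n(x)}{n\,S_\ell(\rho')}. \tag{3.6}$$
There are three cases.

* If $\rho<\rho'\le1$, then (3.6) is $O(B^{-x})$ for $x<1$ and $O(B^{-1}\log n)$ for $x=1$. Both are $O(B^{-(\rho'-\rho)})$.
* If $\rho=\rho'$ and $e>0$, then (3.6) is $O(B^{-e}\log n)=o(1)$. If $\rho=\rho'$ and $e=0$, there is an edge between $s$ and $t'$. Exchanging the names $s'$ and $t'$ brings us back to $e>0$.
* If $\rho'>1$, then $B^{1-\rho}$ times (3.6) is at most a constant times
$$n^{-\rho}\ell^{e}\max(1,n^{1-x})\log^2n\le\max(B^{-\rho},n^{1-\rho'})\log^2n\to0.$$

The first two cases prove (b). The third proves (c) for the polynomial terms in (3.5). By Lemma 3.1(b), the term $g_{\mathbf u}$ contributes $O_P(B^{-1/2}n^{2|\beta|/L})$. It remains to choose $L$ with $2|\beta|/L<\nu\rho/2$. ∎

Define the random linear map $h:\mathbb R^B\to V$ by
$$h(a)=n^{-1/2}\sum_ba_b\sum_{t\in I_b}\sum_{\alpha\in\mathcal A}H_\alpha(\eta_t)J_\alpha .$$
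By (2.2),
$$\sqrt n\,(D^w-C)=h(w)+\mathcal Rw. \tag{3.7}$$
The next result provides weights that cancel the first term without disturbing the second.

**Proposition 3.4.** *Let $\chi=0$ or $\chi=\xi-\bar\xi\mathbf 1$. The following hold with probability tending to one.*

*(a) There is $a^*\perp\mathbf 1$ with $h(\mathbf 1+\chi+a^*)=0$ and $\|\mathcal Ra^*\|_\infty=o_P(1)$.*

*(b) Uniformly in $a\perp\mathbf 1$, we have $|a^*\cdot a|\le o_P(1)\|h(a)\|_\infty$.*

*(c) Let $v\in V$ be random and of order $O_P(1)$. Let $a_b^\circ=B^{-1/2}\lambda(R_b)$, where $\lambda$ is a random linear functional with $|\lambda(g)|\le O_P(1)\|g\|_\infty$. Then there is $a\perp\mathbf 1$ with $h(a)=v$ and $|a-a^\circ|=o_P(1)$.*

*Proof.* List $\mathcal A$ in nondecreasing order of $\rho$. Keep an index if its $J_\alpha$ is not in the span of the preceding ones. The retained functions $J_{\alpha_1},\dots,J_{\alpha_N}$ form a basis of $V$. (If $N=0$, the sums over $i$ below are empty.) Write
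$$\rho_i=\rho(\alpha_i),\qquad s_i=S_\ell(\rho_i)^{1/2},\qquad J_\alpha=\sum_ic_{i\alpha}J_{\alpha_i}.$$
Then $s_i\to\infty$ and $c_{i\alpha_j}=\delta_{ij}$, and $c_{i\alpha}=0$ if $\rho(\alpha)<\rho_i$. Moreover
$$h(a)=\sum_is_i\Big(B^{-1/2}\sum_ba_bY_{b,i}\Big)J_{\alpha_i},\qquad Y_{b,i}=\sum_{\alpha\in\mathcal A}c_{i\alpha}\Big(\frac{S_\ell(\rho(\alpha))}{S_\ell(\rho_i)}\Big)^{1/2}Z_{b,\alpha}. \tag{3.8}$$
Since $\nu<1/2$, the square root is $o(B^{-(\rho(\alpha)-\rho_i)/2})$ when $\rho(\alpha)>\rho_i$.

Let $\bar Y$ and $\Omega=B^{-1}\sum_b(Y_b-\bar Y)(Y_b-\bar Y)^\top$ be the sample mean and covariance of the vectors $Y_b$. Lemma 3.3 gives
$$\bar Y_i=O_P(B^{-\rho_i/2}),\qquad\Omega_{ij}=O_P(B^{-|\rho_i-\rho_j|/2}),\qquad\Big\|\frac1B\sum_bY_{b,i}R_b\Big\|_\infty=o_P(B^{-(1-\rho_i)/2}). \tag{3.9}$$
It also shows that $\Omega_{ij}$ converges to $\sum c_{i\alpha}c_{j\alpha}m_\alpha$, summed over the $\alpha$ with $\rho(\alpha)=\rho_i=\rho_j$. This limit matrix dominates $\operatorname{diag}(m_{\alpha_i})$, so it is positive definite.

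Let $\Delta=\operatorname{diag}(B^{\rho_i/2})$. The matrix $\Delta\Omega\Delta^{-1}$ has entries of order $O_P(1)$ and the same determinant as $\Omega$. By Cramer's rule its inverse is $O_P(1)$. Conditioning on $\eta$ shows that $B^{-1}\sum_b\chi_bY_b=O_P(B^{-1/2})$. Hence
$$\omega=\Omega^{-1}B^{-1}\sum_b(1+\chi_b)Y_b\qquad\text{satisfies}\qquad\omega_i=O_P(B^{-\rho_i/2}).$$
Put $a_b^*=-(Y_b-\bar Y)^\top\omega$. Then $\sum_b(1+\chi_b+a_b^*)Y_b=0$, and by (3.9),
$$\mathcal Ra^*=-\sum_i\omega_i\Big(B^{-1/2}\sum_bY_{b,i}R_b-\bar Y_i\mathbb G_n\Big)=o_P(1).$$
This proves (a).

If $a\perp\mathbf 1$ and $h(a)=\sum_ix_iJ_{\alpha_i}$, then (3.8) gives $a^*\cdot a=-\sum_iB^{1/2}\omega_ix_i/s_i$. The coefficient of $x_i$ is $O_P((B/\ell)^{(1-\rho_i)/2})$ if $\rho_i<1$, and $O_P((\log\ell)^{-1/2})$ if $\rho_i=1$. This proves (b).

For (c), let $a'$ be $a^\circ$ minus its mean. Then $|a'-a^\circ|=B^{-1/2}|\lambda(\mathbb G_n)|=o_P(1)$. By (3.9), $y=B^{-1/2}\sum_ba'_bY_b=o_P(1)$. Write $v=\sum_is_iy_i'J_{\alpha_i}$, so that $y'=o_P(1)$. The vector
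$$a_b=a'_b+B^{-1/2}(Y_b-\bar Y)^\top\Omega^{-1}(y'-y)$$
satisfies $h(a)=v$ and $|a-a'|^2=(y'-y)^\top\Omega^{-1}(y'-y)=o_P(1)$. ∎

## 4 Weak convergence of the reweighted empirical copula processes

### 4.1 The main theorem

We need the differentiability of the copula map (Bücher and Volgushev, 2013, Theorem 2.4) in a form that allows signed weights. Let $D$ be the distribution function of a signed measure of total mass one on $(0,1]^p$. Put $D_j^-(u)=\inf\{x\in[0,1]:D_j(x)\ge u\}$ and $\operatorname{Cop}D=D(D_1^-,\dots,D_p^-)$. *Segers' condition* means that each $\dot C_j$ exists and is continuous on $\{0<u_j<1\}$.

**Lemma 4.1.** *We have $\|\operatorname{Cop}D-C\|_\infty\le(p+1)\|D-C\|_\infty$. If $t\downarrow0$ and $(D^{(t)}-C)/t$ converges uniformly to a continuous $g$, then $(\operatorname{Cop}D^{(t)}-C)/t\to\Lambda g$ in $L^2$. Under Segers' condition the convergence is uniform.*

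*Proof.* For $u>0$, the point $x=D_j^-(u)$ satisfies $D_j(x-)\le u\le D_j(x)$, whether or not $D_j$ is monotone. Hence $|x-u|\le\|D-C\|_\infty$, which gives the first claim. For $D=D^{(t)}$, the same inequalities give $(x-u)/t\to-g_j(u)$ uniformly. The asserted limit therefore holds at each point where $C$ is differentiable, and in $L^2$ by bounded convergence.

For the uniform statement, change one coordinate at a time. Use the uniform continuity of $\dot C_j$ when $u_j\in[\delta,1-\delta]$. Otherwise use the Lipschitz property of $C$ and $g_j(0)=g_j(1)=0$. ∎

Under Conditions 2.2 and 2.3, let $\Pi$ and $\Pi_0$ be the orthogonal projections of $L^2$ onto $\mathcal T$ and $\mathcal T+\Lambda V$. Put $\Psi=(I-\Pi)\Lambda$ and $\Psi_0=(I-\Pi_0)\Lambda$. Transversality says that $\Psi$ is injective on $V$. So for each $g$ there is a unique $\mathcal Pg\in V$ minimizing $\|\Psi(g-v)\|$ over $v\in V$. For $z\in L^2$, let $(\Sigma z)(\mathbf u)=\langle\Psi_0\Gamma(\mathbf u,\cdot),z\rangle$. Then $\Psi_0\Sigma$ is the covariance operator of $\Psi_0\mathbb G$, and
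$$\mathcal Lg=(I-\mathcal P)\big\{g-\Sigma(I+\Psi_0\Sigma)^{-1}\Psi_0g\big\} \tag{4.1}$$
defines a linear operator that is bounded in the supremum norm.

**Theorem 4.2.** *Suppose that Conditions 2.1 and 2.2 hold. Then*
$$\|\widehat F-F\|_\infty+\|\widehat C-C\|_\infty=O_P(n^{-1/2}). \tag{4.2}$$
*If Condition 2.3 also holds, then, in the supremum norm,*
$$\sqrt n\,(\widehat D-C)=\mathcal L\mathbb G_n+o_P(1),\qquad\sqrt n\,(\widehat D'-\widehat D)=\mathcal L\mathbb G_n'+o_P(1). \tag{4.3}$$
*Consequently, we have the centered Gaussian limits*
$$\sqrt n\,(\widehat F-F)\rightsquigarrow(\mathcal L\mathbb G)(F_1,\dots,F_p)\ \text{ in }\ell^\infty(\mathbb R^p),\qquad\sqrt n\,(\widehat C-C)\rightsquigarrow\Lambda\mathcal L\mathbb G\ \text{ in }L^2.$$
*Under Segers' condition the second limit holds in $\ell^\infty([0,1]^p)$. Conditionally on the data, $\sqrt n(\widehat F'-\widehat F)$ and $\sqrt n(\widehat C'-\widehat C)$ have the same weak limits in probability.*

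*Proof.* We treat the estimator ($\chi=0$) and its bootstrap version ($\chi=\xi-\bar\xi\mathbf 1$) together. Write the weights as $w=\mathbf 1+\chi+a^*+a$ with $a\perp\mathbf 1$, and put $g_n=\mathcal R(\mathbf 1+\chi)$. By (3.7) and Proposition 3.4(a),
$$\sqrt n\,(D^w-C)=g_n+h(a)+\mathcal Ra+o_P(1), \tag{4.4}$$
where the error does not depend on $a$. Up to the constant $|a^*|^2$, the criterion is
$$n\operatorname{dist}(C^w,\mathcal M)^2+|a|^2+2a^*\cdot a. \tag{4.5}$$
By (2.2) and Lemma 3.2, $\|F_n-F\|_\infty=O_P(n^{-\epsilon})$ for some $\epsilon>0$. So any $a$ with $|a|+\|h(a)\|_\infty=O_P(1)$ meets the constraint with probability tending to one. Conversely, the constraint forces $\|D^w-C\|_\infty=o_P(1)$.

*Step 1: the rate.* There is $c\in(0,1/2)$ such that
$$\operatorname{dist}(\operatorname{Cop}D,\mathcal M)\ge c\|v\|_\infty\quad\text{if}\quad v\in V,\ \ \|v\|_\infty\le c,\ \ \|D-C-v\|_\infty\le c\|v\|_\infty. \tag{4.6}$$
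Otherwise, take counterexamples with $c\to0$. Along a subsequence, $v/\|v\|_\infty$ converges to some nonzero $v_0\in V$. Lemma 4.1 with $t=\|v\|_\infty$ gives $\Lambda v_0\in\mathcal T$, contrary to Condition 2.2.

Let $\widehat a$ be the minimizer, $w$ its weight vector, and $m_n=\|h(\widehat a)\|_\infty$. At $a=0$, the value of (4.5) is $O_P(1)$ by (4.4) and Lemma 4.1. Proposition 3.4(b) therefore gives
$$n\operatorname{dist}(C^w,\mathcal M)^2+|\widehat a|^2\le O_P(1)(1+m_n).$$
With (3.4) and (4.4), this yields $b_n=O_P(1)$ such that both
$$\sqrt n\operatorname{dist}(C^w,\mathcal M)\qquad\text{and}\qquad\|\sqrt n(D^w-C)-h(\widehat a)\|_\infty$$
are at most $b_n(1+m_n)^{1/2}$.

Suppose that $cm_n>b_n(1+m_n)^{1/2}$, and put $v=h(\widehat a)/\sqrt n$. Then $\|D^w-C-v\|_\infty\le c\|v\|_\infty$, and hence $\|v\|_\infty\le2\|D^w-C\|_\infty$. Outside an event of vanishing probability this is at most $c$, and (4.6) gives a contradiction. Thus $m_n=O_P(1)$ and $|\widehat a|=O_P(1)$. Now (4.2) follows from (4.4) and Lemma 4.1.

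*Step 2: a quadratic approximation.* Take any random $a\perp\mathbf 1$ with $|a|+\|h(a)\|_\infty=O_P(1)$. By Lemma 3.2, the process (4.4) is asymptotically tight, with continuous limit points. Lemma 4.1 and the delta method, applied along subsequences, give
$$\sqrt n(C^w-C)=\Lambda\sqrt n(D^w-C)+o_P(1)\quad\text{in }L^2. \tag{4.7}$$
The maps $g\mapsto t^{-1}\operatorname{dist}(C+tg,\mathcal M)$ are 1-Lipschitz, so the convergence in Condition 2.3 is uniform on compact sets. Using Proposition 3.4(b) again, we find that (4.5) equals $\mathcal Q_n(h(a),a)+o_P(1)$, where
$$\mathcal Q_n(v,a)=\|\Psi(g_n+v+\mathcal Ra)\|^2+|a|^2,\qquad(v,a)\in V\times\mathbb R^B.$$

*Step 3: decoupling $v$ and $a$.* Let $(v^\circ,a^\circ)$ minimize $\mathcal Q_n$ over all of $V\times\mathbb R^B$. The minimum is at most $\|\Psi g_n\|^2$ and $\Psi$ is injective on $V$, so $|a^\circ|+\|v^\circ\|_\infty=O_P(1)$. The first-order condition reads
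$$a^\circ_b=-B^{-1/2}\langle\Psi R_b,\Psi(g_n+v^\circ+\mathcal Ra^\circ)\rangle .$$
By Proposition 3.4(c), there is $a\perp\mathbf 1$ with $h(a)=v^\circ$ and $|a-a^\circ|=o_P(1)$. Comparing $\widehat a$ with this competitor and using Step 2, we get
$$\mathcal Q_n(h(\widehat a),\widehat a)-\mathcal Q_n(v^\circ,a^\circ)=o_P(1).$$
Since $\mathcal Q_n$ is quadratic, the left side equals
$$\|\Psi(h(\widehat a)-v^\circ+\mathcal R(\widehat a-a^\circ))\|^2+|\widehat a-a^\circ|^2.$$
Hence $\widehat a-a^\circ$ and $h(\widehat a)-v^\circ$ are $o_P(1)$. At the minimizer, (4.4) is therefore $g_n+v^\circ+\mathcal Ra^\circ+o_P(1)$.

*Step 4: solving the quadratic problem.* For fixed $a$, the best $v$ is $-\mathcal P(g_n+\mathcal Ra)$. What remains is the ridge criterion $\|\Psi_0(g_n+\mathcal Ra)\|^2+|a|^2$. Its minimizer satisfies
$$\mathcal Ra^\circ=-\Sigma_n(I+\Psi_0\Sigma_n)^{-1}\Psi_0g_n,\qquad\Sigma_nz=\frac1B\sum_bR_b\langle\Psi_0R_b,z\rangle.$$
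The operator $\Sigma_n$ is defined as $\Sigma$, with $\Gamma_n$ in place of $\Gamma$. By Lemma 3.2, $\Sigma_n\to\Sigma$ in probability in the operator norm from $L^2$ to $\ell^\infty$. Thus (4.4) equals $\mathcal Lg_n+o_P(1)$ at the minimizer.

The two choices of $\chi$ give $g_n=\mathbb G_n$ and $g_n=\mathbb G_n+\mathbb G_n'$, which proves (4.3). The remaining statements follow from (4.7) and Lemmas 3.2 and 4.1. ∎

### 4.2 Estimation and goodness of fit

Let $\widetilde C$ be a nearest point of $\mathcal M$ to $\widehat C$ in $L^2$. In a parametric model write $\widetilde C=C_{\widehat\theta}$, and define $\widehat\theta'$ from $\widehat C'$ in the same way. Put
$$T_n=n\operatorname{dist}(\widehat C,\mathcal M)^2,\qquad T_n'=n\operatorname{dist}(\widetilde C+\widehat C'-\widehat C,\mathcal M)^2.$$

**Corollary 4.3.** *(a) Under Conditions 2.1–2.3, $\sqrt n(\widetilde C-C)\rightsquigarrow\Pi\Lambda\mathcal L\mathbb G$ in $L^2$. In a regular parametric model, $\sqrt n(\widehat\theta-\theta_0)$ is asymptotically centered normal, and $\sqrt n(\widehat\theta'-\widehat\theta)$ has the same conditional limit.*

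*(b) Under the same conditions, $T_n\rightsquigarrow\|\Psi\mathcal L\mathbb G\|^2$, and $T'_n$ has the same conditional limit. If this limit is not identically zero, the test that compares $T_n$ with a conditional quantile of $T_n'$ has its nominal level asymptotically.*

*(c) Under Condition 2.1 alone, this test is consistent against every $C\notin\mathcal M$.*

*Proof.* Let $g_t\to g$ in $L^2$ as $t\downarrow0$, and let $C+tx_t$ be a nearest point of $\mathcal M$ to $C+tg_t$. Put $e=g-\Pi g$. Condition 2.3 gives $\|g-x_t\|\to\|e\|$, and $\liminf\|se-x_t\|\ge s\|e\|$ for every $s>0$. Squaring and letting $s\to\infty$, we get $\limsup\langle e,x_t\rangle\le0$. The identity
$$\|g-x_t\|^2=\|e\|^2+\|\Pi g-x_t\|^2-2\langle e,x_t\rangle$$
then shows that $x_t\to\Pi g$.

Hence $\sqrt n(\widetilde C-C)=\Pi\Lambda\mathcal L\mathbb G_n+o_P(1)$. The same holds for the bootstrap, with $\mathbb G_n+\mathbb G_n'$ in place of $\mathbb G_n$. Inverting the derivative of $\theta\mapsto C_\theta$ proves (a). Condition 2.3 also gives $T_n=\|\Psi\mathcal L\mathbb G_n\|^2+o_P(1)$ and $T'_n=\|\Psi\mathcal L\mathbb G'_n\|^2+o_P(1)$. The squared norm of a nonzero Gaussian element has a continuous distribution, which proves (b).

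For (c), the constraint on the weights makes both $\widehat C$ and $\widehat C'$ consistent for $C$. So $T_n/n\to\operatorname{dist}(C,\mathcal M)^2>0$, while $T_n'/n\le\|\widehat C'-\widehat C\|^2\to0$. ∎

## 5 Transversality and lower bounds

### 5.1 The triangular model

**Theorem 5.1.** *In the triangular model (2.1), Condition 2.2 holds for all values of the memory parameters in each of the following cases.*

*(a) $p=2$, $\mathcal M$ is the class of all extreme-value copulas, and $C\in\mathcal M$ is not the independence copula and has a Pickands function $A\in C^2(0,1)$. If $A''>0$, then Condition 2.3 also holds.*

*(b) $p\ge2$, and $\mathcal M$ is the Clayton ($\theta>0$), Frank ($\theta>0$) or Gumbel ($\theta>1$) family, restricted to a compact interval with $\theta_0$ in its interior.*

The models in (b) are regular parametric models. Transversality passes to submodels, so (a) also covers the parametric extreme-value families. For bivariate extreme-value copulas, the $L^2$ distance is equivalent to the $L^2[0,1]$ distance between Pickands functions. Thus $\widetilde C$ estimates $A$ nonparametrically at rate $\sqrt n$, with unknown margins.

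The proof exploits the logarithmic term in the normal quantile function. Define $y(t)$ by $1-\Phi(y(t))=e^{-t}$, and let $\mu=\phi/(1-\Phi)$. Then $dy/dt=1/\mu(y)$. As $t\to\infty$,
$$y^2=2t-\log t+O(1),\qquad\frac1{\mu(y)}\sim\sum_{k\ge0}\frac{(-1)^k(2k-1)!!}{y^{2k+1}},\qquad\mu(y)\sim y+y^{-1}-\cdots. \tag{5.1}$$
By a *series* we mean a formal series in decreasing integer powers of $y$. We identify a function of $t$ with its asymptotic series in $y(t)$, when it has one. Exponentially small functions have series zero.

The derivation $\partial E=E'(y)/\mu(y)$ lowers the highest nonzero exponent of a series $E$ by two. By Taylor's formula for the powers of $y(t)$, translation of $t$ by $\sigma$ acts on series as $e^{\sigma\partial}=\sum_k\sigma^k\partial^k/k!$. Each coefficient of $e^{\sigma\partial}E$ is a polynomial in $\sigma$.

**Lemma 5.2.** *Let $E$ be a nonconstant series.*

*(a) Some negative power of $y$ has a coefficient in $e^{\sigma\partial}E$ that is not constant in $\sigma$.*

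*(b) Some nonzero power of $y$ has a coefficient in $e^{\sigma\partial}E$ of degree exactly one in $\sigma$.*

*Proof.* If $\partial E$ is a constant $c$, then $E'=c\mu$. A derivative has no term in $y^{-1}$, whereas $\mu$ has one. So $c=0$ and $E$ is constant. Hence all $\partial^kE$ are nonconstant. For large $k$ they contain only negative powers, which gives (a). For (b), take the highest nonzero exponent occurring in $\partial E$. It does not occur in $\partial^kE$ for $k\ge2$. ∎

*Proof of Theorem 5.1.* Let $P$ be a centered polynomial of any degree, and let $v(\mathbf u)=\mathbf E[P(\eta_0)\mathbb I\{\mathbf U_0\le\mathbf u\}]$. Suppose that $g=\Lambda v\in\mathcal T$. We show that $P=0$.

Let $P_j$ be the conditional expectation of $P$ given its first $j$ arguments, with $P_0=0$. Define polynomials $Q_j$ by
$$\phi(x_j)Q_j(x_1,\dots,x_j)=\int_{-\infty}^{x_j}(P_j-P_{j-1})(x_1,\dots,x_{j-1},x)\,\phi(x)\,dx.$$
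It suffices to show that all $Q_j$ vanish. Put $x_j=\Phi^{-1}(K_j(u_1,\dots,u_j))$. Then $v_1(u_1)=\phi(x_1)Q_1(x_1)$. We claim that, for $j\ge2$ and wherever $0<K_j<1$,
$$\phi(x_j)Q_j(x_1,\dots,x_j)=\sum_{i\le j}v_i(u_i)\,\partial_{u_i}K_j+\dot K_j. \tag{5.2}$$
Here $\dot K_2=\partial_{u_1}g$ in case (a). In case (b), $g=\tau\partial_\theta C$ for some $\tau$, and $\dot K_j=\tau\partial_\theta K_j$.

In case (a), differentiate $v=\dot C_1v_1+\dot C_2v_2+g$ with respect to $u_1$. Since $\partial_{u_1}v=P_1K_2+\phi(x_2)Q_2$ and $v_1'=P_1$, this gives (5.2).

In case (b), let $c$ be the density of the first $j-1$ coordinates. Let $u_{j+1},\dots,u_p\to1$ in $v=\sum_i\dot C_iv_i+g$, and apply $\partial_{u_1}\cdots\partial_{u_{j-1}}$. The $v_i$ are absolutely continuous, and we obtain
$$c\,(P_{j-1}K_j+\phi(x_j)Q_j)=\sum_{i<j}\partial_{u_i}(cK_jv_i)+c\,v_j\partial_{u_j}K_j+\tau\partial_\theta(cK_j).$$
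The same operation on the margin of dimension $j-1$ gives $cP_{j-1}=\sum_{i<j}\partial_{u_i}(cv_i)+\tau\partial_\theta c$. Multiplying this by $K_j$ and subtracting proves (5.2).

*Case (a): the tangent cone.* Use the coordinates $u_1=e^{-rs}$, $u_2=e^{-r}$. Then $C=e^{-rf(s)}$, where $f$ is convex, of class $C^2$, and $\max(1,s)\le f(s)\le1+s$. Let $\mathcal T_0\subset L^2$ be the closed subspace of functions of the form $C\,r\,m(s)$.

Suppose that $C^{(k)}\in\mathcal M$, $t_k\downarrow0$, and $(C^{(k)}-C)/t_k$ converges weakly. Then $C^{(k)}\to C$ uniformly. On each square $[\delta,1]^2$, these quotients agree up to a factor $1+o(1)$ with $C\log(C^{(k)}/C)/t_k$, which has the form $C\,r\,m(s)$. So the limit lies in $\mathcal T_0$. It follows that $\mathcal T\subset\mathcal T_0$, and that
$$\liminf_{t\downarrow0}t^{-1}\operatorname{dist}(C+tz,\mathcal M)\ge\operatorname{dist}(z,\mathcal T_0),\qquad z\in L^2.$$
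If $A''>0$, then $f''>0$. For smooth $m$ with compact support in $(0,\infty)$ and small $t$, the function $f-tm$ is then convex and defines an extreme-value copula. Such $m$ give a dense subset of $\mathcal T_0$, which proves Condition 2.3.

*Case (a): transversality.* Since $C$ is not the independence copula, $f''>0$ on some open interval, to which we restrict $s$. There $0<f'<1$, $f-s>0$ and $f-sf'>0$, and
$$\log K_2=\log f'-r(f-s).$$
Put $\lambda=sf''/f'>0$ and $\beta_j(r)=e^rv_j(e^{-r})/r$. We have $g=C\,r\,m(s)$, where $m$ is differentiable because $g=\Lambda v$ is differentiable in $u_1$. Dividing (5.2) by $K_2$ gives
$$\mu(-x_2)Q_2(x_1,x_2)=\{\lambda+r(f-sf')\}\beta_2(r)-\{\lambda+rs(1-f')\}\beta_1(rs)+rm-m'/f'. \tag{5.3}$$

Fix $s$ and let $rs=e^{-t}\to0$. Up to exponentially small errors, $x_1=y(t)$ and $x_2=x(s):=\Phi^{-1}(f'(s))$. The function $\beta_1(e^{-t})$ has the series $\mu Q_1$. By (5.3), $\beta_2(e^{-t})$ has a series $E$, and
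$$e^{(\log s)\partial}E=\mu Q_1+\lambda^{-1}\big\{\mu(-x(s))\,Q_2(y,x(s))+m'/f'\big\}.$$
The negative powers on the right do not depend on $s$. By Lemma 5.2(a), $E$ is constant, so $\mu Q_1$ is a polynomial. The series for $1/\mu$ in (5.1) diverges and is therefore not rational. This forces $Q_1=0$. Then $Q_2(\cdot,x(s))$ is constant for an interval of values $x(s)$. So $Q_2$ depends on $x_2$ only.

Suppose that $Q_2\ne0$, and let $i=1+\deg Q_2$. Now let $r\to\infty$. Then $-x_2=y(t)$ with $t=r(f-s)-\log f'$. By (5.1) and (5.3), with $\beta_1=0$,
$$r\beta_2(r)=\frac{a(f-s)^{i/2}}{f-sf'}\,r^{i/2}-\frac{ai(f-s)^{i/2-1}}{4(f-sf')}\,r^{i/2-1}\log r+a_1r^{(i-1)/2}+a_2r+a_3+O(r^{i/2-1}).$$
Here $a\neq0$ does not depend on $s$, while $a_1,a_2,a_3$ may. The left side does not depend on $s$. So the coefficient of the logarithmic term is constant in $s$, and if $i\ne2$, so is the coefficient of $r^{i/2}$. In either case $f-sf'$ is constant. This contradicts $(f-sf')'=-sf''<0$, and proves (a).

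*Case (b).* The three Archimedean generators $\psi$ are $(1+z)^{-1/\theta}$, $-\theta^{-1}\log\{1-(1-e^{-\theta})e^{-z}\}$ and $\exp(-z^{1/\theta})$. Fix $j\ge2$. Put $\mathbf u'=(u_1,\dots,u_{j-1})$, $z'=\sum_{i<j}\psi^{-1}(u_i)$ and $z=\psi^{-1}(u_j)$. Then
$$1-K_j=1-\frac{\psi^{(j-1)}(z'+z)}{\psi^{(j-1)}(z')}=z\,e^{W(\mathbf u',z,\theta)}.$$
The function $W$ is smooth up to $z=0$, where its value is $\sigma(\mathbf u')=\log(-\psi^{(j)}/\psi^{(j-1)})(z')$. Dividing (5.2) by $1-K_j$ gives
$$\mu(x_j)Q_j=(1+z\,\partial_zW)\beta(z)-\sum_{i<j}v_i\,\partial_{u_i}W-\tau\,\partial_\theta W,$$
where $\beta(z)=-z^{-1}(v_j\partial_{u_j}+\tau\partial_\theta)\psi^{-1}(u_j)$ does not depend on $\mathbf u'$.

Let $z=e^{-t-\sigma(\mathbf u')}\to0$. Then $x_j=y(t)$ up to an exponentially small error. So $\beta(e^{-t})$ has a series $E$, and
$$\mu\,Q_j(x_1,\dots,x_{j-1},y)=e^{\sigma(\mathbf u')\partial}E+\text{a constant depending on }\mathbf u'.$$
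If $Q_j\ne0$, then $E$ is nonconstant. By Lemma 5.2(b), $\sigma(\mathbf u')$ is then a polynomial in $x_1,\dots,x_{j-1}$.

Let $u_{j-1}\to1$, so that $x_{j-1}\to\infty$. Except for the Gumbel family with $j=2$, $\sigma$ has a finite limit. Being a polynomial, it cannot then depend on $x_{j-1}$. This makes $\psi^{(j-1)}$ an exponential function on a half-line, which is false for all three generators. Hence $Q_j=0$, apart from that one exception.

For the Gumbel family, part (a) applied to the first two coordinates gives $Q_1=Q_2=0$. For the other two families, take $j=2$ in (5.2), whose left side is now zero. Fix $u_2$ such that $\partial_{u_1}K_2\not\equiv0$. The function $K_2$ and its derivatives are analytic at $u_1=1$, so $v_1$ is meromorphic there. But if $Q_1\ne0$, then
$$|v_1(u_1)|=\phi(x_1)|Q_1(x_1)|\asymp(1-u_1)\,|\log(1-u_1)|^{(1+\deg Q_1)/2}\qquad\text{as }u_1\to1,$$
which is impossible. So $Q_1=0$. ∎

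**Remark 5.3.** The proof shows that the $\Lambda J_\alpha$, $\alpha\ne0$, are linearly independent modulo $\mathcal T$. In these models the error of the ordinary empirical copula therefore has exact order $n^{d-1/2}$, where $d$ is the largest memory parameter. Under Condition 2.3, the limit $\Psi\mathcal L\mathbb G=(I+\Psi_0\Sigma)^{-1}\Psi_0\mathbb G$ in Corollary 4.3(b) is also nonzero, because $\sigma_\alpha^2\ge1$ whenever all entries of $\alpha$ are even.

### 5.2 General subordination

Transversality is not a peculiarity of (2.1). Fix $C\in\mathcal M$. Give the set of maps $\mathbf U:\mathbb R^q\to[0,1]^p$ with $\mathbf U(\eta_0)\sim C$ the topology of convergence in probability.

**Proposition 5.4.** *Suppose that Condition 2.3 holds and that the covariance operator of $\Psi\,\mathbb I\{\mathbf U_0\le\cdot\}$ has infinite rank. Then Condition 2.2 holds on an open dense set of maps $\mathbf U$.*

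The rank assumption holds for every regular parametric model if $C$ has a density bounded away from zero on some cube. Indeed, the perturbations of that density with zero margins form an infinite-dimensional space, and $\Lambda$ fixes their distribution functions.

*Proof.* Choose $z_\beta\in L^2$, $\beta\in\mathcal A$, such that the bounded continuous functions $\varphi_\beta(\mathbf u)=\langle\Psi\,\mathbb I\{\mathbf u\le\cdot\},z_\beta\rangle$ are orthonormal under $C$ after centering, and center them. The matrix $\mathsf M(\mathbf U)$ with entries
$$\mathbf E[H_\alpha(\eta_0)\varphi_\beta(\mathbf U(\eta_0))]=\langle\Psi J_\alpha,z_\beta\rangle,\qquad\alpha,\beta\in\mathcal A,$$
is continuous in $\mathbf U$. Condition 2.2 holds whenever it is invertible, so only density remains to be shown.

Choose bounded centered functions $\vartheta_\beta$ on $\mathbb R^q$ with $\mathbf EH_\alpha\vartheta_\beta=\delta_{\alpha\beta}$. For $s\in(0,1)$, Lyapunov's convexity theorem gives a set $S\subset\mathbb R^q$ of Gaussian measure $s$ on which each of the functions $\vartheta_\beta$, $H_\alpha\vartheta_\beta$, $\varphi_\beta(\mathbf U)$, $(\varphi_\alpha\varphi_\beta)(\mathbf U)$ and $H_\alpha\varphi_\beta(\mathbf U)$ has conditional mean equal to its overall mean.

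Couple the conditional laws of $\eta_0$ and $\mathbf U(\eta_0)$ given $S$ through the density $1+\epsilon\sum_\beta\vartheta_\beta\otimes\varphi_\beta$ with respect to their product, where $\epsilon>0$ is small. When the first marginal is atomless, couplings induced by maps are weakly dense (Santambrogio, 2015, Theorem 1.32). Since the marginals are fixed, the means of $H_\alpha\otimes\varphi_\beta$ converge along such an approximation. So we can change $\mathbf U$ on $S$ only, keeping its law, and bring $\mathsf M$ arbitrarily close to $(1-s)\mathsf M(\mathbf U)+s\epsilon I$. This matrix is invertible for all but finitely many $s$. ∎

### 5.3 Lower bounds

The last result rests on the information bound for the mean of a long-memory Gaussian series (Adenstedt, 1974).

**Proposition 5.5.** *Consider the triangular model. Suppose that the first latent series has long memory, with spectral density at least $c|\lambda|^{-2d_1}$ for some $c>0$. Let $\delta_n=\epsilon n^{d_1-1/2}$, and let $F^{(n)}$ and $C^{(n)}$ be the distribution function and copula of the triangular series $G(\eta_t+\delta_ne_1)$. For small $\epsilon>0$, the laws of the two samples of size $n$ are within total variation distance $1/2$. Nevertheless:*

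*(a) $\|F_1^{(n)}-F_1\|_\infty\asymp\delta_n$;*

*(b) $\|C^{(n)}-C\|\asymp\delta_n$ in the cases of Theorem 5.1;*

*(c) $C^{(n)}=C$ if $C$ is a nonsingular Gaussian copula.*

*Proof.* Let $\mathsf S_n$ be the covariance matrix of $(\eta_{t,1})_{t\le n}$. Parseval's identity and the Cauchy–Schwarz inequality give
$$\mathbf 1^\top\mathsf S_n^{-1}\mathbf 1=\sup_x\frac{(\sum_tx_t)^2}{x^\top\mathsf S_nx}\lesssim\int_{-\pi}^\pi\min(n,|\lambda|^{-1})^2|\lambda|^{2d_1}\,d\lambda\lesssim n^{1-2d_1}.$$
So the Kullback–Leibler divergence is $O(\epsilon^2)$, and Pinsker's inequality applies.

Part (a) follows from $F_1^{(n)}=\Phi(\Phi^{-1}(F_1)-\delta_n)$. The vector $\mathbf U(\eta_0+\delta_ne_1)$ has distribution function $C+\delta_nJ_{e_1}+O(\delta_n^2)$. Hence (b) follows from Lemma 4.1 and $\Lambda J_{e_1}\ne0$. In (c), the vector $(\Phi^{-1}(U_{t,j}))_j$ is linear in $\eta_t$, so the shift changes only the margins. ∎

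Le Cam's two-point argument now gives three lower bounds. First, without a restriction on the copula, neither $F_1$ nor a copula as in Theorem 5.1 can be estimated with error $o_P(n^{d_1-1/2})$ locally uniformly. Second, whatever is known about $C$, no estimator of $F_1$ based on the first series alone attains such an error uniformly over margins. Third, for a Gaussian copula no estimator of $F_1$ does so at all, even if $C$ is known. So Condition 2.2 cannot be dropped from Theorem 4.2.

By contrast, the law of $\|\widehat F-F\|_\infty=\|\widehat D-C\|_\infty$ does not depend on the margins. The rate (4.2) is therefore uniform over all continuous margins.

## 6 Conclusion

Under transversality, a model for the copula identifies the error that long memory puts into the empirical distribution function. Block reweighting removes this error to all relevant Hermite orders at once, including critical orders and unequal memory parameters. One procedure then gives root-$n$ estimators, bootstrap confidence sets and a goodness-of-fit test under both short and long memory. The gain depends on the model being correct: by Proposition 5.5, some departures of size $n^{d-1/2}$ cannot be detected reliably.

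Several questions remain open. Our limit theorems hold for a fixed map $\mathbf U$, and we have not identified the smallest attainable asymptotic variance. We have not treated general slowly varying factors in the covariances, or non-Gaussian linear processes. It would also be useful to know when the copula parameter stays root-$n$ estimable although transversality fails.
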